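# Polylogarithmically Many Classical Shadows Can Replace a Thermal Quantum State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical surrogates built from Pauli classical shadows match quantum convolutional neural networks (QCNNs) on standard many-body benchmarks. It has been open whether this reflects the benchmarks or the physics. We address this question for thermal data. From $\mathrm{polylog}(n)$ Pauli shadows of an unknown $n$-qubit Gibbs state, we construct a random state whose average is close to the unknown state in global trace norm. Learning the state to the same accuracy takes $\Omega(n)$ copies. The result holds at every fixed positive temperature for all spin chains, and for commuting Hamiltonians and their weak perturbations in any dimension, including at phase transitions. It also holds for all lattice Hamiltonians at high temperature. On such data, every quantum learner can be replaced by classical post-processing of shadows, with polylogarithmic overhead in copies. For one-dimensional QCNNs the post-processing takes polynomial time, at all parameter values. Some restriction is necessary: we give a two-dimensional low-temperature dataset that is classified from one quantum copy but needs $n^{1/2-O(1/\beta)}$ shadows.

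## I. Introduction

Quantum data are often regarded as the most natural setting for quantum machine learning, and QCNNs [1] are a leading proposal for processing them. Bermejo *et al.* [2] found that, on the usual spin-chain benchmarks, a classical model trained on Pauli classical shadows [3] does equally well. In one case about a hundred shadows per state sufficed for 1024 qubits. They traced this to the fact that low-bodyness observables already separate the classes. They left open whether such easy datasets are a selection effect or a general feature of physical problems.

Existing theory does not settle the matter. The low-bodyness guarantees concern randomly initialized circuits [4,5], and trained QCNNs can be much harder to truncate [6]. For general states, measuring first and learning afterwards can cost exponentially many copies [7,8], even without entanglement in the data [9]. Guarantees for classifying phases from shadows assume that a classifier depending on few-body marginals exists [10].

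For Gibbs states, two kinds of result are known. Polynomially many copies suffice to learn the state in trace distance [11,12], and $\Omega(n)$ copies are necessary even for product distributions. Polylogarithmically many copies suffice to learn each coupling to fixed accuracy [13,14] or, under further assumptions, to predict quasi-local and Lipschitz observables [15,16]. A trained classifier, however, can be a global observable that is sensitive to changes of order $1/n$ in the couplings. These results therefore leave room for a quantum model that does with one copy what shadows need polynomially many copies to do. This leads us to ask: *Can a few shadows of a thermal state stand in for the state itself, whatever one later decides to do with it?*

Here we prove that they can, whenever imaginary-time evolution keeps local operators local. This covers all chains, all commuting models and all high-temperature lattice models. We assume no decay of correlations, no translation invariance, and nothing about the labels or the classifier. We then show that the statement fails for cold, noncommuting systems in two dimensions. For thermal data, the success of shadows thus has a physical cause, and it ends where that cause is absent in our counterexample.

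## II. Framework

### A. Thermal datasets and classical shadows

Let $\Lambda$ be a box in $\mathbb Z^D$ with $n\ge2$ qubits and graph distance $d$. Fix a range $r_0$. Let $\{T_a\}$ be the non-identity Pauli strings whose support fits in a connected set of at most $r_0$ sites. For each $a$, fix such a set $S_a$ and a site $i_a$ in the support of $T_a$. Each site lies in at most $g=O(1)$ of the sets $S_a$. We write

$$
H_h=\sum_a h_aT_a,\qquad \rho_h=\frac{e^{-H_h}}{\operatorname{Tr}e^{-H_h}} .
$$

The temperature is absorbed into $h$, so a bound $\|h\|_\infty\le\beta$ plays the role of the inverse temperature. A thermal dataset is any labeled collection of such states. Each state has its own $\Theta(n)$ unknown couplings.

A *snapshot* is the result of measuring every qubit of one copy in an independent, uniformly random Pauli basis. We record it as $x=(x_i)$ with $x_i\in\{\pm\sigma^1,\pm\sigma^2,\pm\sigma^3\}$. For $0<\lambda\le1$ define

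$$
E_x^\lambda=\bigotimes_i\frac{1+\lambda x_i}{6},\qquad \widetilde E_x^\lambda=\bigotimes_i\frac{1+3x_i/\lambda}{2}.
$$

A snapshot has law $\operatorname{Tr}[\rho E_x^1]$. For every operator $O$ supported on a set $X$,

$$
O=\sum_x\operatorname{Tr}[\widetilde E_x^\lambda O]\,E_x^\lambda,\qquad |\operatorname{Tr}[\widetilde E_x^\lambda O]|\le(3/\lambda)^{|X|}\|O\|. \tag{1}
$$

### B. A model-independent notion of simulability

As in Refs. [2,4], the quantum device is used only in an initial data acquisition phase. We require the resulting data to serve all models at once.

**Definition 1 (Shadow-easy family).** A family of states is *$(k,\delta)$-shadow-easy* if one randomized map takes $k$ snapshots to the description of a density matrix $\tau$, such that

$$
\|\mathbb E\,\tau-\rho\|_1\le\delta
$$

for every $\rho$ in the family. The expectation is over the snapshots of $\rho$ and the randomness of the map.

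This is an approximate comparison of experiments in the sense of Blackwell [17]. An individual $\tau$ may be nearly orthogonal to $\rho$. Only its average has to be right. The definition has two immediate consequences.

1. **Arbitrary learners.** Suppose a quantum procedure consumes $t$ copies of states in the family. Replace each by the output of an independent run of the map. The joint input changes by at most $t\delta$ in trace norm, and the output law is now a function of classical data. The procedure may use adaptive training, quantum memory and entangled measurements.

2. **Arbitrary observables.** If $\|O\|\le1$, then $\operatorname{Tr}[O\tau]$ lies in $[-1,1]$ and has bias at most $\delta$. By Hoeffding's inequality, $O(k\epsilon^{-2}\log(2M))$ snapshots estimate any $M$ such observables within $\epsilon+\delta$, with probability $0.99$. Their bodyness plays no role.

## III. Conceptualizing the success of classical shadows

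### A. Thermal datasets that are shadow-easy

The relevant property of the Hamiltonian is locality in imaginary time. Throughout, $\kappa=2500$.

**Definition 2 (Tame Hamiltonian).** $H$ is *$K$-tame* if, for every $a$ and $s\in[-1,1]$,

$$
e^{sH}T_ae^{-sH}=\sum_XT_{a,X}(s),\qquad \sum_Xt_{a,X}\,\kappa^{|X|}\le K .
$$

Here $X$ runs over connected sets containing $S_a$, the operator $T_{a,X}(s)$ is supported on $X$ and continuous in $s$, and $t_{a,X}=\max_s\|T_{a,X}(s)\|$.

Three classes are tame with $K$ independent of $n$:

- All one-dimensional Hamiltonians, at any fixed temperature. This is due to Araki [18].
- All sums of commuting local terms, in any dimension and at any fixed temperature.
- All lattice Hamiltonians above a fixed temperature.

Appendix A proves the following.

**Result 1 (Informal).** *Gibbs states of tame Hamiltonians, and of small extensive perturbations of them, are $(k,\delta)$-shadow-easy with $k=O(\log^{3D+4}(n/\delta))$.*

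On these data, no quantum strategy saves more than a polylogarithmic factor in copies over non-adaptive single-qubit measurements, for any task with a classical answer.

The first class includes the thermal versions of all four spin chains of Ref. [2], with arbitrary site-dependent couplings. (A ring folds into a chain of twice the range.) The second includes lattice spin glasses, the four-dimensional toric code, and unknown constant-depth circuits acting on imperfectly initialized qubits. With perturbations it includes the Ising model in a weak transverse field, across its thermal transition.

### B. Why tomography is unnecessary

Consider first a product of mixed qubits. With $O(\log n)$ snapshots, every unbiased single-qubit estimate is a valid state with high probability. The estimates are independent, so their tensor product is also unbiased. Superbroadcasting [19] exploits the same slack in mixed qubits.

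Interactions destroy this argument. The state depends nonlocally on the couplings, and estimates made at distant sites are correlated. Near a first-order transition, an estimated Hamiltonian can even be in the wrong phase. Our construction has three steps.

1. **Find a reference.** We choose a tame $\hat H=H_{\hat h}$ such that $v=h-\hat h$ has small entries. Its Gibbs state may still be nearly orthogonal to $\rho_h$.

2. **Extract coins.** We turn correlated snapshots into nearly independent two-valued variables with means $v_a$. This uses a noncommutative form of interaction screening [20] and a branching Bernoulli factory [21].

3. **Resample one more snapshot.** For a fixed small $\lambda$, consider the states
$$
\tau_y=\frac{e^{-\hat H/2}E_y^\lambda e^{-\hat H/2}}{\operatorname{Tr}[e^{-\hat H}E_y^\lambda]} . \tag{2}
$$
They are the outputs of a Petz map [22] and do not depend on $v$. We show that $\rho_h$ is exactly a mixture of them, and that $y$ can be sampled from one snapshot and the coins.

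The last snapshot carries all the long-range information, such as the choice of phase. The coins supply local corrections. This is why decay of correlations is not needed.

The variable $y$ resembles the auxiliary variables of Edwards and Sokal [23]. Positivity of the sampling rule comes from a polymer expansion [24], in the spirit of the proof that high-temperature Gibbs states are separable [25]. Here the small parameter is $v$, and the temperature can be low.

### C. End-to-end simulation on chains

Result 1 counts copies. In one dimension we also control the running time (Appendix B).

**Result 2 (Informal).** *For chains at any fixed positive temperature, the map of Result 1 runs in polynomial time and outputs a matrix product operator of polynomial bond dimension.*

A one-dimensional QCNN with constant-depth layers has $O(\log n)$ gates across each cut. This holds whether it pools by tracing out or by measurement with local feed-forward. Its Heisenberg-evolved readout is therefore a matrix product operator of polynomial bond dimension. Each circuit execution can then be sampled classically on a fresh $\tau$. This reproduces the law of an entire training run, for any initialization, loss and efficient optimizer.

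### D. A thermal dataset that is not shadow-easy

In two dimensions, imaginary-time evolution can diverge, as Bouch showed using trees embedded in the lattice [26]. A similar mechanism gives a learning separation (Appendix C).

**Result 3 (Informal).** *At every sufficiently large fixed $\beta$, there is a dataset of two-dimensional nearest-neighbor Gibbs states that is classified with $99\%$ accuracy from one copy, while classification from Pauli shadows needs $n^{1/2-O(1/\beta)}$ snapshots.*

In this dataset a weak local field creates large excitations far more often than thermal fluctuations do. The quantum classifier looks for them on patches of $O(\log n)$ qubits and pools the answers with an OR.

## IV. Discussion

We have shown that broad families of thermal states can be replaced by polylogarithmically many of their Pauli shadows. This is a property of the data and holds for every model. A search for thermal datasets with a polynomial advantage in copies must therefore turn to systems that are cold, noncommuting and at least two-dimensional. Result 3 shows that such datasets exist, although its labels are not phase labels.

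Several limitations remain. The constants grow very quickly with $\beta$, and we have not optimized the exponent $3D+4$. Beyond chains we make no claim about running time. The benchmarks of Ref. [2] are ground states, which Result 1 does not cover. It cannot cover them in general: Appendix C shows that pure product states can already require $\Omega(\sqrt n)$ snapshots. We leave open whether about $\sqrt n$ snapshots always suffice to match a one-copy classifier on gapped ground states.

# Appendices

## Appendix A: Proof of Result 1

The formal version of Result 1 is as follows.

**Theorem 1.** *Fix $D,r_0,\beta,K$. There are constants $\epsilon_*>0$ and $C$ with the following property. Let $\mathcal F$ be the set of $h$ within $\ell_\infty$ distance $\epsilon_*$ of some $h^0$ such that $\|h^0\|_\infty\le\beta$ and $H_{h^0}$ is $K$-tame. For every $\delta\in(0,1)$, the family $\{\rho_h:h\in\mathcal F\}$ is $(k,\delta)$-shadow-easy with $k\le C\log^{3D+4}(n/\delta)$.*

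All constants in this appendix depend only on $D,r_0,\beta,K$.

### 1. Clusters and tame Hamiltonians

An *insertion* $\alpha$ is a symbol carrying a nonempty set $X_\alpha$ of sites and a weight $\omega_\alpha\ge0$. The weight of a multiset of insertions is the product of their weights. A multiset splits into *components* under overlap of the sets. A *cluster* is a multiset with exactly one component.

**Lemma 1.** *Suppose $\sum_{\alpha:X_\alpha\ni i}\omega_\alpha2^{|X_\alpha|}\le1$ for every $i$. Then the clusters covering a given site have total weight at most $1$. The multisets all of whose components meet a given set $X$ have total weight at most $2^{|X|}$.*

*Proof.* Assign each component to the first site of $X$ that it covers. Distinct components get distinct sites, so the first claim implies the second. This implication also holds if we bound the number of insertions per cluster.

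Now induct on that number. A cluster covering $i$ consists of an insertion with $X_\alpha\ni i$ and smaller components that all meet $X_\alpha$. The total weight is at most $\sum_{X_\alpha\ni i}\omega_\alpha2^{|X_\alpha|}\le1$. ∎

We apply this to ordered exponentials over times at most $1$, whose generators are sums of local pieces. The Dyson series is a sum over multisets of pieces. A multiset with multiplicities $k_\alpha$ contributes $1/\prod k_\alpha!$ times the integral of the time-ordered product over a cube. Three facts follow:

- The norm of this contribution is at most the product of the maximal norms of the pieces.
- The contribution factorizes over components.
- If the pieces are commutators applied to an operator on $X$, the contribution vanishes unless every component meets $X$.

**Lemma 2.** *$H$ is $K$-tame, with $K$ independent of $n$, in each of these cases:*

*(a) $H$ is a sum of commuting terms of norm at most $\beta$, at most one for each connected set of at most $r_0$ sites.*

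*(b) $H=H_h$ with $\|h\|_\infty\le\beta$ and $2\beta g(2\kappa)^{r_0}\le1$.*

*(c) $H=H_h$ with $\|h\|_\infty\le\beta$ and $D=1$.*

*Proof.* (a) Only the boundedly many terms meeting $S_a$ affect $e^{sH}T_ae^{-sH}$.

(b) Expand in nested commutators and apply Lemma 1 with weights $2\beta\kappa^{r_0}$. This gives $K=(2\kappa)^{r_0}$.

(c) In a nonzero nested commutator, the union of the sets used so far is an interval $X$. The next set either lies inside $X$, with at most $g|X|$ choices, or extends it, with at most $2g$ choices. After $q$ extensions, $|X|\le r_0(q+1)$. We may therefore take

$$
K=\sum_{q\ge0}\sum_{j\ge q}\frac{(2\beta)^j}{j!}\binom jq(2g)^q\big(gr_0(q+1)\big)^{j-q}\kappa^{r_0(q+1)}
=\sum_{q\ge0}\frac{(4\beta g)^q}{q!}\big(\kappa e^{2\beta g}\big)^{r_0(q+1)},
$$

which is finite. ∎

### 2. The reference Hamiltonian

We need the following qualitative form of local Hamiltonian learning. Quantitative versions appear in Ref. [14].

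**Lemma 3.** *For every $\epsilon>0$ there are $r,\vartheta>0$, independent of $\Lambda$, with the following property. Suppose $\|h\|_\infty,\|h'\|_\infty\le\beta+1$, and the marginals of $\rho_h,\rho_{h'}$ on the radius-$r$ ball around $i_a$ are $\vartheta$-close in trace norm. Then $|h_a-h'_a|\le\epsilon$.*

*Proof.* Otherwise there are counterexamples with $r=j$ and $\vartheta=1/j$ for every $j$. Translate $i_a$ to the origin, and extend to $\mathbb Z^D$ by zero couplings and maximally mixed qubits. Along a subsequence, $T_a$ is fixed, all couplings converge, and both states converge locally to the same state $\omega$.

The real-time dynamics converge strongly. This follows for short times from the commutator series, and then for all times from the group property.

We use two standard facts [27, Prop. 5.3.25 and Thm. 5.3.10]. A weak limit of KMS states of strongly convergent dynamics is a KMS state of the limit. In the GNS representation of a KMS state, the dynamics is the modular group and hence is determined by the state.

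The quasi-local algebra is simple, so this representation is faithful and the two limiting dynamics coincide. Their generators agree on each single-site Pauli $\sigma$, so the limiting couplings satisfy $\sum_b(h_b-h'_b)[T_b,\sigma]=0$. Choose $\sigma$ to anticommute with $T_a$. The nonzero commutators are linearly independent, so $h_a=h'_a$. This is a contradiction. ∎

Until Section 6, fix a $K$-tame $\hat H=H_{\hat h}$ with $\|\hat h\|_\infty\le\beta$. Write $H(u)=H_{\hat h+u}$ and $v=h-\hat h$. A connected set containing $i$ and $i_b$ has more than $d(i,i_b)$ sites. Hence

$$
\sum_b\sum_{X\ni i}t_{b,X}\,1250^{|X|}\le K\sum_b2^{-d(i,i_b)}\le K_1 \tag{A1}
$$

for a constant $K_1\ge1$. Set

$$
\lambda=1/48,\qquad \epsilon_2=1/(8K_1).
$$

We will choose constants $\epsilon_0\le\epsilon_1\le\epsilon_2/2$ and assume $\|v\|_\infty\le\epsilon_0$.

### 3. Resampling a snapshot

For real $u$, define

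$$
\Theta(u)=e^{-\hat H/2}e^{H(u)/2},\qquad \Xi(u)=e^{\hat H/2}e^{-H(u)}e^{\hat H/2},
$$

$$
F_{x,y}(u)=\operatorname{Tr}[\widetilde E_y^\lambda\,\Xi(u)]\;\operatorname{Tr}[\widetilde E_x^1\,\Theta(u)^\dagger E_y^\lambda\,\Theta(u)].
$$

Each $F_{x,y}$ is an entire power series with real coefficients. Since $\Theta^\dagger\Xi\Theta=1$, Eq. (1) gives

$$
\sum_yF_{x,y}(u)=1 . \tag{A2}
$$

Let $Z_h=\operatorname{Tr}e^{-H_h}$. Since $\Theta(v)\rho_h\Theta(v)^\dagger=e^{-\hat H}/Z_h$, Eq. (1) also gives

$$
\sum_x\operatorname{Tr}[\rho_hE_x^1]\,F_{x,y}(v)=\operatorname{Tr}[\widetilde E_y^\lambda\Xi(v)]\,\operatorname{Tr}[e^{-\hat H}E_y^\lambda]/Z_h .
$$

Multiplying by the states (2) and summing over $y$, we obtain

$$
\sum_{x,y}\operatorname{Tr}[\rho_hE_x^1]\,F_{x,y}(v)\,\tau_y=\frac{e^{-\hat H/2}\,\Xi(v)\,e^{-\hat H/2}}{Z_h}=\rho_h . \tag{A3}
$$

It remains to show that $F$ is a probability kernel, and that it stays one when the unknown powers of $v$ are replaced by estimates. Call a real array $\zeta=(\zeta_{b,j})$ *admissible* if $\zeta_{b,0}=1$ and $|\zeta_{b,j}|\le\epsilon_2^j$. Let $F_{x,y}[\zeta]$ be the result of replacing each monomial $u^\mu=\prod_bu_b^{\mu_b}$ by $\prod_b\zeta_{b,\mu_b}$.

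**Lemma 4.** *For admissible $\zeta$, we have $F_{x,y}[\zeta]>0$ and $\sum_yF_{x,y}[\zeta]=1$.*

*Proof.* Normalization follows from (A2) by linearity.

Write $\Xi=(e^{\hat H/2}e^{-H(u)/2})(e^{-H(u)/2}e^{\hat H/2})$. These two factors, together with $\Theta$ and $\Theta^\dagger$, are ordered exponentials over $s\in[0,1/2]$. Their generators have the form $\pm\sum_{b,X}u_bT_{b,X}(\pm s)$. Expand all four, and expand $6^nE_y^\lambda=\prod_i(1+\lambda y_i)$. Assign the following weights to the insertions:

- $\epsilon_2t_{b,X}144^{|X|}$ to a piece from either factor of $\Xi$;
- $\epsilon_2t_{b,X}3^{|X|}$ to a piece from $\Theta$ or $\Theta^\dagger$;
- $3\lambda$ to the single-site piece $\lambda y_i$.

By Eq. (1), the contribution of a multiset is at most its weight in absolute value.

Contributions factorize over components. The traces do so because each $\widetilde E$ is a tensor product of trace-one operators. The substitution does so because $u_b$ occurs only in the component containing $S_b$. Hence $6^nF_{x,y}[\zeta]=\mathcal Z_\Lambda$, where

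$$
\mathcal Z_W=\sum_{\substack{\{Y_1,\dots,Y_j\}\\ \text{disjoint subsets of }W}}\ \prod_l w(Y_l)
$$

and $w(Y)$ sums the contributions of clusters with union $Y$.

By (A1), $\sum_{X_\alpha\ni i}\omega_\alpha8^{|X_\alpha|}\le24\lambda+4\epsilon_2K_1=1$. Lemma 1, applied with weights $\omega_\alpha4^{|X_\alpha|}$, gives

$$
\sum_{Y\ni i}|w(Y)|\,4^{|Y|}\le1 . \tag{A4}
$$

We now use the induction of Gruber and Kunz [24]. We claim that $|\mathcal Z_W/\mathcal Z_{W\setminus i}-1|\le1/2$ for $i\in W$. We have

$$
\mathcal Z_W=\mathcal Z_{W\setminus i}+\sum_{i\in Y\subseteq W}w(Y)\,\mathcal Z_{W\setminus Y}. \tag{A5}
$$

The claim for smaller sets gives $|\mathcal Z_{W\setminus Y}/\mathcal Z_{W\setminus i}|\le2^{|Y|-1}$. The claim for $W$ then follows from $\sum_{Y\ni i}|w(Y)|2^{|Y|}\le1$.

Thus $F_{x,y}[\zeta]$ is real and nonzero. Deform $\zeta_{b,j}$ to $t^j\zeta_{b,j}$ for $t\in[0,1]$. At $t=0$ the value is at least $6^{-n}(1-3\lambda)^n>0$, so it is positive by continuity. ∎

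An *ideal coin* for $b$ is a random sign with mean $v_b/\epsilon_1$, independent of everything else.

**Lemma 5.** *From one snapshot and $L$ ideal coins for each $b$, one can sample $y$ with $\|\mathbb E\tau_y-\rho_h\|_1\le gn2^{-L}$.*

*Proof.* First suppose there are infinitely many coins $\xi_{b,1},\xi_{b,2},\dots$ for each $b$. Set $\zeta_{b,j}=\epsilon_1^j\xi_{b,1}\cdots\xi_{b,j}$ and sample $y$ from $F_{x,y}[\zeta]$. Independence and absolute convergence give $\mathbb E F_{x,y}[\zeta]=F_{x,y}(v)$. By (A3), $\mathbb E\tau_y=\rho_h$.

The actual procedure sets $\zeta_{b,j}=0$ for $j>L$. Make this change for one $b$ at a time. Let $f_y(t)$ be the kernel when these entries are multiplied by $t$. It is affine in $t$, and the array stays admissible for $|t|\le2^L$. Positivity on this interval implies

$$
|f_y(1)-f_y(0)|\le2^{-L}f_y(0).
$$

Each of the at most $gn$ changes therefore moves the law of $y$ by at most $2^{-L}$ in $\ell_1$. ∎

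### 4. Screening observables

A *local series* is an expression $A(u)=\sum_{X,\mu}A_{X,\mu}u^\mu$ in which $X$ is connected, $A_{X,\mu}$ is supported on $X$, and $S_b\subseteq X$ whenever $\mu_b>0$. Set

$$
\|A\|_*=\sum_{X,\mu}\|A_{X,\mu}\|\,6^{|X|}\epsilon_2^{|\mu|}.
$$

We write $e_a$ for the $a$th coordinate vector.

**Lemma 6.** *There are constants $r,C_1,C_2$ such that the following holds for sufficiently small $\epsilon_0$. For each $a$ there is a local series $G_a$, depending only on $\hat h$, with $\|G_a\|_*\le C_2$ and with all its sets containing $i_a$. It satisfies:*

*(i) $\operatorname{Tr}[\rho_hG_a(v)B]=0$ for every $B$ acting trivially on the radius-$r$ ball $R$ around $i_a$.*

*(ii) The function $\gamma(u)=\operatorname{Re}\operatorname{Tr}[\rho_hG_a(u)]$ obeys $\|\nabla\gamma(v)-c\,e_a\|_1\le c/4$ for some $c\in[1/C_1,C_1]$.*

*Proof.* **Step 1: a local test operator.** Let $\operatorname{tr}=2^{-n}\operatorname{Tr}$ and

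$$
M_{ab}=\operatorname{Re}\int_0^1\operatorname{tr}[T_ae^{-s\hat H}T_be^{s\hat H}]\,ds .
$$

Writing this in an eigenbasis of $\hat H$, with energies $E_j$, shows that $M$ is symmetric. For real $u$ and $U=\sum u_bT_b$,

$$
u^{\mathsf T}Mu=2^{-n}\sum_{j,l}|U_{jl}|^2\int_0^1\cosh\big(s(E_j-E_l)\big)\,ds\ge\|u\|_2^2 .
$$

Only sets containing $i_a$ contribute to $M_{ab}$, so $|M_{ab}|\le K\kappa^{-d(i_a,i_b)}$. Hence the weighted row norm $\max_a\sum_b|M_{ab}|2^{d(i_a,i_b)}$ is at most a constant $K_2$. This norm is submultiplicative.

Put $P=1-M/K_2$. It has spectral norm at most $1-1/K_2$ and weighted row norm at most $2$. Splitting the entries at distance $2N$ gives

$$
\|e_aP^N\|_1\le O(N^{D/2})(1-1/K_2)^N+2^{-N}.
$$

The row vector $q=K_2^{-1}\sum_{j<N}e_aP^j$ satisfies $qM=e_a-e_aP^N$, and has weighted norm at most $2^N$. Choose a large constant $N$, and then truncate $q$ at a large constant distance. We obtain

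$$
\|qM-e_a\|_1\le1/8 . \tag{A6}
$$

The operator $Q=\sum_bq_bT_b$ is traceless, has bounded norm, and is supported on a ball $R_0$ of constant radius $r_1$ around $i_a$.

**Step 2: the series.** Conjugation by $e^{sH(u)}e^{-s\hat H}$ is an ordered exponential of commutators with the pieces $u_bT_{b,X}$. Give each piece the weight $2\epsilon_2t_{b,X}6^{|X|}$. By (A1), Lemma 1 applies. It expresses $e^{sH(u)}T_be^{-sH(u)}$ as a local series whose sets contain $S_b$, with

$$
\|e^{sH(u)}T_be^{-sH(u)}\|_*\le\sum_Xt_{b,X}12^{|X|}\le K\qquad(|s|\le1). \tag{A7}
$$

Its terms of degree zero are the $T_{b,X}(s)$.

Take $r>r_1$. Let $H_R(u)$ be the sum of the terms of $H(u)$ with $S_b\cap R\ne\emptyset$, and put $H_{\rm out}=H-H_R$. Define

$$
G_a(u)=e^{H(u)}e^{-H_{\rm out}(u)}\,Q .
$$

The factor in front of $Q$ is the ordered exponential of $e^{sH(u)}H_R(u)e^{-sH(u)}$. Enlarge each set $X$ to the connected set $X\cup R$. The norm $\|\cdot\|_*$ is submultiplicative on such series. Since $H_R$ has boundedly many terms, (A7) bounds $\|G_a\|_*$ by a constant $C_2$.

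**Step 3: the two properties.** We have

$$
\operatorname{Tr}[\rho_hG_a(v)B]=\operatorname{Tr}[e^{-H_{\rm out}(v)}QB]/Z_h=0,
$$

because $Q$ is traceless on $R$ and the other factors act trivially there. This proves (i).

For the same reason, differentiating $e^{-H_{\rm out}}$ contributes nothing to $\nabla\gamma(v)$. Duhamel's formula gives

$$
\partial_b\gamma(v)=c\operatorname{Re}\int_0^1\operatorname{Tr}[e^{-sH_h}T_be^{sH_h}\,\rho_{\rm out}Q]\,ds .
$$

Here $\rho_{\rm out}$ is the Gibbs state of $H_{\rm out}(v)$, and $c=\operatorname{Tr}e^{-H_{\rm out}(v)}/Z_h$. We have $|\log c|\le\|H_R(v)\|$, which defines $C_1$.

Insert the series (A7) and compare $\partial_b\gamma(v)/c$ with $(qM)_b$. The state $\rho_{\rm out}$ is the tensor product of the maximally mixed state on $R$ and a state outside $R$. There are four kinds of term.

- Terms with $X\cap R_0=\emptyset$ contribute zero to both expressions.
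- Terms of degree zero with $X\subseteq R$ contribute equally to both.
- The other terms of degree zero meet $R_0$ and leave $R$. By (A1), their total over all $b$ is at most $2\|Q\||R_0|K_1\,1250^{-(r-r_1)}$.
- Terms of positive degree that meet $R_0$ total at most $\|Q\|K(\epsilon_0/\epsilon_2)\sum_{i\in R_0}\sum_b6^{-d(i,i_b)}$.

Choose $r$ large and $\epsilon_0$ small, so that each of the last two bounds is at most $1/16$. Together with (A6), this proves (ii). ∎

### 5. Independent coins from correlated snapshots

**Lemma 7.** *For suitable constants $\epsilon_1,\epsilon_0$ and $c_0>0$, and all $L$ above a constant, $O(L^{3D+4})$ snapshots produce $L$ signs for every $a$. Their joint law is within $O(n^2e^{-c_0L})$ of ideal coins in total variation.*

*Proof.* **Step 1: a random fixed-point equation.** Let $G_a^{\le L}$ keep the terms of $G_a$ with $|X|\le L$, and define

$$
\phi_a(x;u)=\operatorname{Re}\operatorname{Tr}[\widetilde E_x^1\,G_a^{\le L}(u)].
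$$

This depends only on the part of $x$ in the radius-$L$ ball $B_a$ around $i_a$. Its coefficients are bounded by deterministic numbers $b_\mu$ with $\sum b_\mu\epsilon_2^{|\mu|}\le C_2$.

Let $f$ be a real function of $x$ outside $B_a$, with $|f|\le1$. Apply Lemma 6(i) to $B=\sum_xf(x)E_x^1$, which has norm at most $1$. Only the discarded terms of $G_a$ remain, so

$$
|\mathbb E[\phi_a(x;v)f(x)]|\le C_2\,6^{-L}. \tag{A8}
$$

Let $\bar\phi_a$ be the average over a *pool* of $L$ snapshots, and set

$$
p(z)=z_a-\frac{\bar\phi_a(\epsilon_1z)}{C_1\epsilon_1}=\sum_\mu p_\mu z^\mu .
$$

With $\theta=1/(8C_1^2)$, call $p$ *good* if

$$
|p_0|\le\theta,\qquad\sum_{|\mu|=1}|p_\mu|\le1-4\theta,\qquad\sum_{|\mu|\ge2}|p_\mu|2^{|\mu|}\le\theta . \tag{A9}
$$

The last sum is always at most $4C_2\epsilon_1/\epsilon_2^2$. Fix $\epsilon_1$ so that this is at most $\theta$.

Since $\gamma(v)=0$, we have $|\gamma(0)|=O(\epsilon_0)$. We also have $\|\nabla\gamma(0)-\nabla\gamma(v)\|_1=O(\epsilon_0)$. Truncation changes the constant and linear coefficients by $O(6^{-L})$ in $\ell_1$.

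By Hoeffding's inequality, each constant or linear coefficient of $\bar\phi_a$ is within any fixed small multiple of $b_\mu$ of its mean, except with total probability $O(ne^{-\Omega(L)})$. Now choose $\epsilon_0$ small compared with $\epsilon_1$. Outside the exceptional event, $|p_0|\le\theta$, and the linear part of $\bar\phi_a$ is within $c/2$ of $ce_a$ in $\ell_1$. The linear part of $p$ then has $\ell_1$ norm at most

$$
1-\frac c{C_1}+\frac c{2C_1}\le1-4\theta .
$$

So $p$ is good except with probability $O(ne^{-\Omega(L)})$. When it is not, replace it by $0$.

Write $z^*=v/\epsilon_1$. Let $\mathcal G$ be any information determined by snapshots outside the pool and by the pool's outcomes outside $B_a$. The value $p(z^*)$ is bounded by a constant even before the replacement. Thus (A8) gives

$$
\mathbb E\,\big|\mathbb E[p(z^*)-z_a^*\mid\mathcal G]\big|\le\eta,\qquad\eta=O(ne^{-\Omega(L)}). \tag{A10}
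$$

**Step 2: the procedure.** Color the indices $a$ with $g(2L+1)^D$ colors, so that indices of the same color have disjoint balls $B_a$. Put $J=gL^2(2L^2+1)^D$. Reserve one pool for each level $t\in\{0,\dots,L-1\}$, each $j\le J$, and each color. This uses $O(L^{3D+4})$ snapshots. The *slot* $(t,a,j)$ holds the series $p$ computed for $a$ from the corresponding pool.

Start with $L$ requests for each $a$ at level $0$, and process the levels in order. A level-$t$ request for $a$ takes the next unused slot $(t,a,j)$ and acts as follows.

- With probability $|p_\mu|$, it issues $\mu_b$ requests for each $b$ at level $t+1$. It returns $\operatorname{sign}(p_\mu)$ times the product of their answers.
- With the remaining probability, which is nonnegative by (A9), it returns a fair sign.

A request that finds no slot is *unserved* and returns a fair sign.

**Step 3: all requests are served.** Condition on all snapshots and all earlier choices. By (A9), the number $\nu$ of children of a request satisfies

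$$
\mathbb E\,2^\nu\le1+(1-4\theta)+\theta\le2(1-\theta).
$$

If the tree of an initial request has more than $L$ nodes, its first $L$ processed nodes have at least $L$ children in total. By Markov's inequality, this has probability at most $(1-\theta)^L$.

Suppose every tree has at most $L$ nodes. Then no request reaches level $L$. A child lies within distance $L$ of its parent, so each tree stays within distance $L^2$ of its root. Each $a$ therefore receives at most $J$ requests. Hence all requests are served, except with probability at most $gnL(1-\theta)^L$.

**Step 4: independence.** Define a hybrid $\mathsf H_t$ in which all level-$t$ requests, and all earlier unserved requests, receive ideal coins. Then $\mathsf H_0$ is the ideal law, and $\mathsf H_L$ agrees with the procedure whenever all requests are served.

To compare $\mathsf H_t$ and $\mathsf H_{t+1}$, condition on the data and choices of the levels below $t$. This fixes the occupied level-$t$ slots, of which there are at most $gnJ$. It does not affect their data. In $\mathsf H_{t+1}$, given these data, their answers are independent signs with means $P_l=p_l(z^*)$. In $\mathsf H_t$ the means are $Q_l=z^*_{a_l}$. The difference between the two probabilities of an answer string $o$ is

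$$
\sum_l\mathbb E\Big[\frac{o_l(P_l-Q_l)}2\prod_{l'<l}\frac{1+o_{l'}P_{l'}}2\Big]\prod_{l'>l}\frac{1+o_{l'}Q_{l'}}2 .
$$

Summing absolute values over $o$ gives at most

$$
\sum_l\mathbb E\,\big|\mathbb E[P_l-Q_l\mid P_1,\dots,P_{l-1}]\big|\le gnJ\eta .
$$

Here (A10) applies because distinct slots use distinct pools or disjoint balls. Summing over the $L$ levels proves the lemma. ∎

### 6. Proof of Theorem 1

Set $\epsilon_*=\epsilon_0/2$, and take $r,\vartheta$ from Lemma 3 with $\epsilon=\epsilon_*$. By Hoeffding's inequality, $O(\log(n/\delta))$ snapshots estimate all radius-$r$ marginals within $\vartheta/2$, except with probability $\delta/6$.

Choose any $h'\in\mathcal F$ consistent with these estimates, or an arbitrary element if there is none. Choose a $K$-tame $\hat h$ with $\|\hat h\|_\infty\le\beta$ within $\epsilon_*$ of $h'$. When the estimates are correct, $\|h-\hat h\|_\infty\le\epsilon_0$.

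Let $L$ be a large constant multiple of $\log(n/\delta)$. Apply Lemma 7 to fresh snapshots, and Lemma 5 to one further snapshot. Output $\tau_y$. The three steps each contribute at most $\delta/3$ to $\|\mathbb E\tau_y-\rho_h\|_1$. ∎

## Appendix B: Proof of Result 2

**Theorem 2.** *For $D=1$ and the family of all $h$ with $\|h\|_\infty\le\beta$, the map in Theorem 1 can be chosen to run in time $\mathrm{poly}(n/\delta)$. It outputs a matrix product operator of bond dimension $\mathrm{poly}(n/\delta)$.*

*Proof.* Connected sets are intervals, and $2^{O(L)}=\mathrm{poly}(n/\delta)$. We implement each step with additional error $\mathrm{poly}(n,L)2^{-L}$.

*The reference.* Lemma 3 and its proof apply to marginals extended by maximally mixed qubits. A fixed finite table therefore converts a rounded estimate of the marginal around $i_a$ into $\hat h_a\in[-\beta,\beta]$. Every such $\hat h$ is tame by Lemma 2(c).

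*The series and the coins.* Fix an interval of length $O(L)$. There are $2^{O(L)}$ pairs $(X,\mu)$ with $X$ inside it and $|\mu|=O(L)$. Each commutator series and ordered exponential in Appendix A is defined by a linear differential equation that closes on these pairs.

In the norm $\sum\|A_{X,\mu}\|\epsilon_2^{|\mu|}$, the generators of these equations have norm $O(L)$ and Lipschitz constant $2^{O(L)}$ in $s$. For any constant $c$, Euler's method thus gives the coefficients to accuracy $2^{-cL}$ in time $2^{O(L)}$. We only substitute values of modulus at most $(\epsilon_2/2)^{|\mu|}$ for $u^\mu$. Dropping degrees above a large enough multiple of $L$ therefore also costs at most $2^{-cL}$.

This computes the series $\phi_a$, and adds $O(2^{-L})$ to (A8). The vector $q$ needs only boundedly many entries of $M$, to constant accuracy. The coin procedure can be stopped once a tree exceeds $L$ nodes.

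*The kernel.* The same computation gives $\mathcal Z_I$ for every interval $I$ of length at most $L$ and every value of $y$ on $I$. Solving (A5) in order of increasing length gives $w(Y)$ for $|Y|\le L$, amplifying errors by at most $2^{O(L)}$.

Set the longer weights to zero. By (A4), with enough precision the resulting weights $w'$ satisfy

$$
\sum_{Y\ni i}|w(Y)-w'(Y)|\,2^{|Y|}\le2^{1-L}.
$$

The induction in Lemma 4 holds along the segment from $w$ to $w'$. It gives $|\partial\log\mathcal Z_\Lambda/\partial w(Y)|\le2^{|Y|}$. Each $F_{x,y}[\zeta]$ is therefore approximated with relative error $O(n2^{-L})$, and so is each marginal of $y$.

Since $w'(Y)$ depends on $y$ only inside $Y$, the recursion (A5) computes these approximate marginals in polynomial time. We sample the $y_i$ one at a time, using their real parts.

*The state.* We use a block factorization similar to that of Ref. [28]. Cut the chain into blocks of length $2L$, and write $\hat H=H_{\rm bl}+\sum_jW_j$, where $W_j$ crosses the $j$th cut. Then $\Gamma_s=e^{-s\hat H}e^{sH_{\rm bl}}$ obeys

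$$
\dot\Gamma_s=-\Gamma_s\sum_jW_j(s),\qquad W_j(s)=e^{-sH_{\rm bl}}W_je^{sH_{\rm bl}} .
$$

By tameness, $W_j(s)=W_j'(s)+W_j''(s)$. The $W'_j$ have bounded norm and act on disjoint windows around the cuts. Each $W''_j$ acts on two blocks and has norm $O(2^{-L})$.

Let $\Gamma'_s$ solve the equation with the $W'_j$ alone. It is a tensor product over windows, and each factor and its inverse have bounded norm. Moreover,

$$
\frac d{ds}\big(\Gamma_s\Gamma_s'^{-1}\big)=-\big(\Gamma_s\Gamma_s'^{-1}\big)\sum_j\Gamma'_sW_j''(s)\Gamma_s'^{-1}.
$$

Each conjugation involves at most three windows. It follows that

$$
e^{-\hat H/2}=(1+\Delta)A,\qquad A=\Gamma'_{1/2}e^{-H_{\rm bl}/2},\qquad\|\Delta\|=O(n2^{-L}).
$$

The state proportional to $AE_y^\lambda A^\dagger$ is within $O(n2^{-L})$ of $\tau_y$ in trace norm, and has bond dimension $2^{O(L)}$. ∎

## Appendix C: Proof of Result 3

In this appendix we display the inverse temperature explicitly. All constants are absolute.

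**Theorem 3.** *There are $\beta_0,c>0$ such that the following holds for each $\beta\ge\beta_0$ and every sufficiently large square of $n$ sites. There are nearest-neighbor Hamiltonians $H^0$ and $\{H^s\}$, with terms of norm $O(1)$, whose Gibbs states $\rho^0,\rho^s$ at inverse temperature $\beta$ satisfy:*

*(i) One single-copy test accepts $\rho^0$ with probability at most $0.01$, and each $\rho^s$ with probability at least $0.99$.*

*(ii) For $k\le n^{1/2-c/\beta}$, the laws of $k$ snapshots of $\rho^0$ and of $k$ snapshots of one uniformly random $\rho^s$ are within $0.1$ in total variation.*

### 1. A tree with many growth orders

For a vertex $u$ of a rooted tree, let $m_u$ be the size of its subtree. We construct trees $\mathcal T_j\subset\mathbb Z^2$, each rooted at the lower left corner of a square. The tree $\mathcal T_0$ is a single vertex.

Suppose $\mathcal T_{j-1}$ lies in a square of side $\ell$. Place four copies with roots at $(1,1)$, $(\ell+1,1)$, $(1,\ell+2)$ and $(\ell+1,\ell+2)$. Add a vertical path from $(0,0)$ to $(0,\ell+1)$, and from each of its ends a path of length $\ell+1$ to the right. Join each of the four roots to the vertex below it. This defines $\mathcal T_j$, rooted at $(0,0)$.

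The new square has side $2\ell+2=3\cdot2^j-2$. The size $m$ of $\mathcal T_j$ thus lies between $4^j$ and $9\cdot4^j$. Also,

$$
\sum_u\log m_u\le\sum_{i\le j}4^{j-i}\,O(2^i)\,O(i)=O(m).
$$

By the hook formula for trees [29], the number of orderings in which each vertex follows its parent is

$$
m!\Big/\prod_um_u\ge m!\,e^{-O(m)} . \tag{C1}
$$

### 2. The gadget

Choose a qubit basis in which $|0\rangle$ has Bloch vector $(1,1,1)/\sqrt3$. Let $\mathsf n=|1\rangle\langle1|$ and $\mathsf f=|0\rangle\langle1|+|1\rangle\langle0|$. On $\mathcal T_j$ with $j\ge1$, define

$$
H_g=\sum_u\mathsf n_u+\frac18\sum_{u\text{ parent of }w}\mathsf n_u\mathsf f_w .
$$

Each vertex has at most four children, so $\frac12\sum\mathsf n_u\preceq H_g\preceq\frac32\sum\mathsf n_u$. Thus $|\mathbf 0\rangle$ is the ground state, with energy $0$ and gap at least $1/2$, and $\|H_g\|\le2m$.

Let $\varphi=\mathsf f_{\rm root}|\mathbf 0\rangle$. All entries of $H_g$ are nonnegative, and each ordering in (C1) contributes $8^{-(m-1)}$ to $\langle\mathbf 1|H_g^{m-1}\varphi\rangle$. Hence $\|H_g^{m-1}\varphi\|\ge(2c_1m)^{m-1}$ for some $c_1\in(0,1)$.

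Let $\Pi$ project onto the energies of $H_g$ above $c_1m$. Then

$$
(2c_1m)^{m-1}\le(c_1m)^{m-1}+(2m)^{m-1}\|\Pi\varphi\|,
$$

so $\|\Pi\varphi\|\ge c_1^{m-1}/2$.

Let $\omega_v$ be the Gibbs state of $H_g+v\mathsf f_{\rm root}$. Let $\psi$ be a ground state of this Hamiltonian, with energy $E\in[-|v|,0]$. From $(H_g-E)\psi=-v\mathsf f_{\rm root}\psi$ we get two bounds. The component of $\psi$ orthogonal to $|\mathbf 0\rangle$ has norm at most $2|v|$, and

$$
\|\Pi\psi\|\ge\frac{|v|\,\|\Pi\mathsf f_{\rm root}\psi\|}{2m+1}\ge\frac{|v|\,\|\Pi\varphi\|}{2(2m+1)}\qquad\text{if }|v|\le\|\Pi\varphi\|/8 .
$$

Since $\omega_v\succeq2^{-m}|\psi\rangle\langle\psi|$, there is a constant $A>1$ such that

$$
\operatorname{Tr}[\Pi\omega_v]\ge v^2A^{-m}\quad(|v|\le A^{-m}),\qquad\operatorname{Tr}[\Pi\omega_0]\le2^me^{-\beta c_1m}. \tag{C2}
$$

### 3. Proof of Theorem 3

Take the smallest tree with $m\ge2\ln(100n)/(\beta c_1)$, so that $m=O(\beta^{-1}\log n)$. Place $N=\Omega(n/m)$ disjoint gadgets in the square, with no other interactions. Set $\epsilon^2=5A^m/N$. For large $\beta$ and $n$ we have $\epsilon\le A^{-m}$.

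In $H^0$ every gadget has $v=0$. For $s\in\{\pm1\}^N$, gadget $l$ of $H^s$ has $v=s_l\epsilon$.

*(i)* Measure $\Pi$ on each gadget, and accept if it occurs at least once. By (C2), $\rho^s$ is accepted with probability at least $1-e^{-5}$. If $\beta c_1\ge2\ln2$, then $\rho^0$ is accepted with probability at most $N2^me^{-\beta c_1m}\le0.01$.

*(ii)* Let $p_v$ be the law of one snapshot of $\omega_v$. By our choice of basis,

$$
p_0(x)\ge2^{-m}\big((1-1/\sqrt3)/6\big)^m\ge30^{-m}.
$$

Duhamel's formula and Hölder's inequality give $\|\partial_v\omega_v\|_1\le2\beta$ and $\|\partial_v^2\omega_v\|_1\le6\beta^2$. With $\eta=2\beta\epsilon\,30^m$, which is at most $1$ for large $\beta$ and $n$, we can write

$$
p_{\pm\epsilon}/p_0=1\pm f_1+f_2,\qquad|f_1|\le\eta,\quad|f_2|\le\eta^2 .
$$

Both functions have mean zero under $p_0$.

For independent fair signs $s,s'$, let $\Delta=\mathbb E_{p_0}[(sf_1+f_2)(s'f_1+f_2)]$. Then $|\Delta|\le4\eta^2$ and $\mathbb E\Delta\le\eta^4$. If $4k\eta^2\le1$,

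$$
\chi^2\Big(\tfrac12p_\epsilon^{\otimes k}+\tfrac12p_{-\epsilon}^{\otimes k}\,\Big\|\,p_0^{\otimes k}\Big)=\mathbb E(1+\Delta)^k-1\le\mathbb E[k\Delta+k^2\Delta^2]\le17k^2\eta^4 .
$$

The gadgets are independent under both hypotheses. The full $\chi^2$ divergence is therefore at most $e^{17Nk^2\eta^4}-1$.

Finally, $N\eta^4\le n^{-1+O(1/\beta)}$ for large $n$. For a suitable $c$ and $k\le n^{1/2-c/\beta}$, we get $17Nk^2\eta^4\le0.01$. This also ensures $4k\eta^2\le1$, and the total variation distance is below $0.1$. ∎

By (i) and (ii), this family is not $(k,1/2)$-shadow-easy for such $k$.

At zero temperature, single qubits already serve as gadgets. Take the states $\cos v\,|0\rangle+\sin v\,|1\rangle$, with $\Pi=|1\rangle\langle1|$, $N=n$ and $\epsilon^2=5/n$. The test in (i) still succeeds. The calculation in (ii) holds with $\eta=O(n^{-1/2})$, and shows that $\Omega(\sqrt n)$ snapshots are needed.
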